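# A SHORT PROOF OF THE KNOCK-OUT THEOREM FOR MINIMIZING EXPECTED LOSS OF HEDGING IN CONSTRAINED MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an Ito process market with bounded coefficients and boundedly invertible volatility, in which portfolio proportions are confined to a closed convex set containing the origin. Cvitanić (2000) proved that the expected discounted loss in hedging a nonnegative claim is minimized by a payoff of knock-out type, determined by the solution of a dual problem. We give a short, self-contained proof. The minimal loss is the $\mathbf L^1$ distance from the discounted claim to the convex set of attainable payoffs. A functional that separates this set from a ball around the claim is, after normalization, a solution of the dual problem. Komlós' theorem, the sum rule for subdifferentials, and the superreplication theorem are not needed. The claim only has to be integrable, and the initial capital positive and below the upper price of the claim, which may be infinite.

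**Key words.** expected loss, hedging, portfolio constraints, best approximation, separation of convex sets

**AMS subject classifications.** Primary, 91G10, 91G20; Secondary, 93E20, 60H30

## 1. Introduction.

The seller of a claim $C\ge 0$ due at time $T$ runs no risk if her capital $x$ finances a wealth process with $X(T)\ge C$ almost surely (a.s.). When some assets cannot be traded, or portfolios are otherwise constrained, such a hedge often costs more than she can charge. She must then accept a shortfall, and may try to minimize its discounted expectation

$$E\Big[e^{-\int_0^T r(u)du}\,\big(C-X(T)\big)^+\Big]. \tag{1.1}$$

Cvitanić and Karatzas (1999) solved this problem in complete markets. Cvitanić (2000), hereafter [C00], solved it under convex constraints on portfolio proportions. His main result, Theorem 3.12 of [C00], states that an optimal strategy exists and that its terminal wealth can be taken to be

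$$X(T)=C\big(1_{\{\hat z\hat H<1\}}+\hat B\,1_{\{\hat z\hat H=1\}}\big),\qquad 0\le\hat B\le1, \tag{1.2}$$

where $(\hat z,\hat H)$ solves a dual problem.

The proof in [C00] has several stages. Komlós' theorem gives a dual optimizer $H$ for each fixed $z$. The resulting value is shown to be continuous in $z$ and is maximized. Nonsmooth analysis on a closed cone in a product space then yields a subgradient, whose form is found by a case analysis. Finally, the superreplication theorem of Cvitanić and Karatzas (1993) turns the subgradient into a strategy.

The same scheme was applied to composite hypothesis testing by Cvitanić and Karatzas (2001) and by Leung, Song, and Yang (2013); see Gushchin (2015) for a different dual problem in that setting. Föllmer and Leukert (2000) and, under constraints, Pham (2002) obtain existence for general loss functions from optional decomposition theorems. Bouchard, Touzi, and Zeghal (2004) develop duality for nonsmooth utilities and bounded claims without portfolio constraints. Closest to our approach are Rudloff (2007) and Rudloff and Karatzas (2010). They first solve the primal problem by weak compactness, and then use Fenchel duality to find a multiplier that is a measure on the family of pricing kernels. In the latter paper this family is assumed to be weakly compact.

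Our proof rests on one observation. Since the agent can discard money, the minimum of (1.1) is the $\mathbf L^1$ *distance* from the discounted claim to the convex set of attainable payoffs. Separating this set from a ball around the claim gives a bounded random variable $G$. Because the set includes payoffs that exceed the claim, $G$ is automatically a multiple $\hat z\hat H$ of a pricing kernel, and $(\hat z,\hat H)$ solves the dual problem. This step replaces all the stages above except the last. Formula (1.2) then follows, for *every* dual solution, from a one-line identity. We also avoid the superreplication theorem, by checking directly that the attainable set is closed.

The result is Theorem 3.4. It holds in the market of [C00] for integrable $C\ge0$ and $0<x<C(0)\le\infty$, where $C(0)$ is the upper price defined in (3.1). In [C00] the claim is square-integrable and $C(0)<\infty$. We impose square-integrability on the amounts invested rather than on the proportions; Remark 2.2 explains why the original theorem must be read this way too.

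The individual tools are classical. The dual formula for the distance to a convex set is in Luenberger (1969, section 5.13). Separation in $\mathbf L^1$ has been used in testing since Kraft (1955), although there the functional is the test and not the multiplier. Rudloff (2007) uses $\mathbf L^1$–$\mathbf L^\infty$ duality to select a worst-case measure, before a second duality produces the multiplier. The dual set is that of [C00], inspired by Kramkov and Schachermayer (1999). Proposition 3.1 is the usual existence argument for optimal tests, and Lemma 3.2 is the complementary slackness found in Remark 3.5 of [C00] and in Rudloff and Karatzas (2010). Proving closedness through convex combinations of integrands is the method of Delbaen and Schachermayer (1994); see also Drapeau, Heyne, and Kupper (2013). Our contributions are the direct construction of the dual solution in Proposition 3.3 and the logarithmic argument of Proposition 2.4.

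Section 2 describes the market and its attainable payoffs, and section 3 proves the theorem. Apart from standard stochastic calculus and integration theory, we use three textbook facts:

- Two disjoint nonempty convex sets in a normed space, one of them open, are separated by a nonzero continuous linear functional.
- A bounded closed convex subset of a Hilbert space is weakly compact.
- A bounded sequence in a Hilbert space has a subsequence whose arithmetic means converge in norm (Banach–Saks).

## 2. The market model.

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,P)$, with augmented filtration $\{\mathcal F(t)\}_{0\le t\le T}$. All processes below are progressively measurable, and all random variables are $\mathcal F(T)$-measurable. The bank account and the stocks follow

$$dS_0=S_0\,r\,dt,\quad S_0(0)=1,\qquad dS_i=S_i\Big[b_i\,dt+\sum_{j=1}^d\sigma_{ij}\,dW^j\Big],\quad i=1,\dots,d,$$

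where $r,b,\sigma,\sigma^{-1}$ are bounded. Put $\theta_0:=\sigma^{-1}(b-r\mathbf 1)$. By Girsanov's theorem, $W_0:=W+\int_0^\cdot\theta_0\,dt$ is a Brownian motion under a probability $P_0$ equivalent to $P$, with expectation $E_0$. A bar denotes discounting: $\bar X:=X/S_0$ and $\bar C:=C/S_0(T)$.

Fix an initial capital $x>0$ and a closed convex set $K\subset\mathbb R^d$ with $0\in K$. Then

$$\alpha K+\beta K=(\alpha+\beta)K\quad\text{and}\quad \alpha K\subset\beta K\qquad\text{for }0\le\alpha\le\beta. \tag{2.1}$$

**Definition 2.1.** Let $\pi$ be a portfolio process with values in $K$ almost everywhere (a.e.). Let $\kappa$ be a finite, nondecreasing, right-continuous consumption process with $\kappa(0)=0$. The pair $(\pi,\kappa)$ is *admissible*, with wealth process $X=X^{x,\pi,\kappa}$, if $X\ge0$, $\int_0^T\|X\pi\|^2dt<\infty$ a.s., and

$$d\bar X=\bar X\,\pi'\sigma\,dW_0-S_0^{-1}d\kappa,\qquad \bar X(0)=x. \tag{2.2}$$

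We write $\mathcal A(x)$ for the set of admissible pairs, and define the set of *attainable payoffs*

$$\mathcal X:=\{\bar X^{x,\pi,\kappa}(T):(\pi,\kappa)\in\mathcal A(x)\}.$$

*Remark* 2.2. Definition 2.1 of [C00] literally requires $\int_0^T\|\pi\|^2dt<\infty$. This has to be relaxed as above if knock-out payoffs are to be attainable. For example, take $d=1$, $K=\mathbb R$, $r=0$, $b=\sigma=1$, and $x<C=1$. The infimum of (1.1) is the same under both conventions, as one sees by leaving a small part of the capital in the bank. By the Neyman–Pearson lemma, it is reached only by a payoff $1_{\{W(T)>a\}}$ of price exactly $x$, which leaves nothing to consume. But without consumption, the literal condition makes wealth a strictly positive stochastic exponential.

Let $\delta(\nu):=\sup_{\pi\in K}(-\pi'\nu)$, and let $\mathcal D$ be the set of $\mathbb R^d$-valued processes $\nu$ such that $\nu$ and $\delta(\nu)$ are bounded. For $\nu\in\mathcal D$, define $H_\nu$ by

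$$dH_\nu=-H_\nu\big[\delta(\nu)\,dt+(\theta_0+\sigma^{-1}\nu)'dW\big],\qquad H_\nu(0)=1.$$

In [C00], $\delta$ is assumed continuous on $\{\delta<\infty\}$. By homogeneity it is then bounded on bounded subsets of that set, so $\mathcal D$ is the class used there. We do not need this assumption.

It is convenient to work with discounted amounts invested. For a process $\phi$ with $\int_0^T\|\phi\|^2dt<\infty$ a.s., let $M^\phi:=x+\int_0^\cdot\phi'\sigma\,dW_0$. Call $\phi$ *feasible* if $M^\phi\ge0$ and $\phi\in M^\phi K$ a.e.

**Lemma 2.3.** *We have*

$$\mathcal X=\{\xi:\ 0\le\xi\le M^\phi(T)\text{ for some feasible }\phi\}. \tag{2.3}$$

*The set $\mathcal X$ is convex, contains the constant $x$, and is solid: $0\le\zeta\le\xi\in\mathcal X$ implies $\zeta\in\mathcal X$. Moreover,*

$$E[H_\nu(T)\,\xi]\le x\qquad\text{for all }\xi\in\mathcal X,\ \nu\in\mathcal D. \tag{2.4}$$

*Proof.* If $(\pi,\kappa)$ is admissible and $\phi:=\bar X\pi$, then $M^\phi\ge\bar X$ by (2.2), so $\phi$ is feasible by (2.1). Conversely, let $\phi$ be feasible and $0\le\xi\le M^\phi(T)$. Use the portfolio $\pi:=(\phi/M^\phi)1_{\{M^\phi>0\}}$, and consume only the amount $S_0(T)(M^\phi(T)-\xi)$, at time $T$. Then $\bar X(T)=\xi$, which proves (2.3).

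Solidity is now clear, $\phi=0$ gives $x\in\mathcal X$, and the feasible processes form a convex set by (2.1). For feasible $\phi$, Ito's rule shows that $H_\nu M^\phi\ge0$ has $P$-drift $-H_\nu[M^\phi\delta(\nu)+\phi'\nu]\le0$. It is therefore a supermartingale, and (2.4) follows. ∎

**Proposition 2.4.** *If $\xi_n\in\mathcal X$ and $\xi_n\to\xi$ a.s., then $\xi\in\mathcal X$.*

*Proof.* For a process $\psi$ with $\int_0^T\|\psi\|^2dt<\infty$ a.s., set

$$\Lambda^\psi(t):=\log(1+x)+\int_0^t\psi'\sigma\,dW_0-\frac12\int_0^t\|\sigma'\psi\|^2ds,$$

and let $g(y):=1-e^{-y}$. The map $\psi\mapsto\Lambda^\psi(t)$ is concave, and $g$ is concave and increasing.

Choose feasible $\phi_n$ with $M^{\phi_n}(T)\ge\xi_n$, and put $\psi_n:=\phi_n/(1+M^{\phi_n})$. Ito's rule gives $\Lambda^{\psi_n}=\log(1+M^{\phi_n})$, so

$$\Lambda^{\psi_n}\ge0,\qquad \Lambda^{\psi_n}(T)\ge\log(1+\xi_n),\qquad \psi_n\in g(\Lambda^{\psi_n})K\quad\text{a.e.}$$

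After localization, the first inequality yields $E_0\int_0^T\|\sigma'\psi_n\|^2dt\le2\log(1+x)$. By the Banach–Saks theorem, we may pass to a subsequence whose means $\chi_n:=\frac1n\sum_{k\le n}\psi_k$ converge in $\mathbf L^2(dt\otimes P_0)$ to a process $\psi$. Concavity and (2.1) give

$$\Lambda^{\chi_n}\ge\frac1n\sum_{k\le n}\Lambda^{\psi_k}\ge0,\qquad \chi_n\in\Big(\frac1n\sum_{k\le n}g(\Lambda^{\psi_k})\Big)K\subset g(\Lambda^{\chi_n})K\quad\text{a.e.}$$

Along a subsequence of these means, $\chi_n\to\psi$ a.e. and, by Doob's inequality, $\Lambda^{\chi_n}\to\Lambda^\psi$ uniformly in $t$, a.s. Since $K$ is closed, we obtain

$$\Lambda^\psi\ge0,\qquad\Lambda^\psi(T)\ge\log(1+\xi),\qquad\psi\in g(\Lambda^\psi)K\quad\text{a.e. on }\{\Lambda^\psi>0\}.$$

Put $\phi:=e^{\Lambda^\psi}\psi$. By Ito's rule, $M^\phi=e^{\Lambda^\psi}-1$. Hence $M^\phi\ge0$, $M^\phi(T)\ge\xi$, and $\phi\in M^\phi K$ a.e. on $\{M^\phi>0\}$. A nonnegative continuous local martingale stays at zero once it gets there, so $\phi=0$ a.e. on $\{M^\phi=0\}$. Thus $\phi$ is feasible, and $\xi\in\mathcal X$ by (2.3). ∎

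*Remark* 2.5. Under the assumptions of [C00], the superreplication theorem quoted there says that a square-integrable $\xi\ge0$ belongs to $\mathcal X$ as soon as $E[H_\nu(T)\xi]\le x$ for all $\nu\in\mathcal D$. We apply Proposition 2.4 only to sequences bounded by $\bar C$. A reader who grants that theorem, as [C00] does, can therefore replace the preceding proof by Fatou's lemma when $C$ is square-integrable.

## 3. The hedging problem and its dual.

From now on $C\ge0$ is integrable, and

$$0<x<C(0):=\sup_{\nu\in\mathcal D}E[H_\nu(T)\bar C]\le\infty. \tag{3.1}$$

By (2.4), this implies $\bar C\notin\mathcal X$. The problem of minimizing (1.1) is

$$V(x):=\inf_{\xi\in\mathcal X}E(\bar C-\xi)^+. \tag{3.2}$$

Since $\mathcal X$ is solid, replacing $\xi$ by $\xi\wedge\bar C$ shows that the infimum may be restricted to $\xi\le\bar C$.

As in [C00], let $dP^C:=\bar C\,dP/E[\bar C]$, with expectation $E^C$. Random variables defined only $P^C$-a.s. are set to zero on $\{C=0\}$. The dual variables are the elements of

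$$\mathcal H:=\{H\in\mathbf L^1(P^C):\ H\ge0,\ \ E[H\xi]\le x\text{ for all }\xi\in\mathcal X\},$$

and the *dual problem* is to

$$\text{maximize}\quad J(z,H):=E\big[\bar C\,((zH)\wedge1)\big]-xz\quad\text{over }z\ge0,\ H\in\mathcal H. \tag{3.3}$$

**Proposition 3.1.** *The infimum in (3.2) is attained by some $\hat\xi\in\mathcal X$ with $\hat\xi\le\bar C$.*

*Proof.* The set $\{Y:0\le Y\le1,\ \bar CY\in\mathcal X\}$ is nonempty, bounded, and convex in $\mathbf L^2(P^C)$, and it is closed by Proposition 2.4. It is thus weakly compact, and $E^C[Y]$ attains its maximum on it at some $\hat Y$. Take $\hat\xi:=\bar C\hat Y$. ∎

**Lemma 3.2.** *Let $\xi\in\mathcal X$ with $\xi\le\bar C$, and let $z\ge0$, $H\in\mathcal H$. Then*

$$E[\bar C-\xi]-J(z,H)=E\big[(\bar C-\xi)(1-zH)^+\big]+E\big[\xi\,(zH-1)^+\big]+z\big(x-E[H\xi]\big), \tag{3.4}$$

*and the three terms on the right are nonnegative. In particular, $J(z,H)\le V(x)$.*

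*Proof.* Put $u=zH$ in the identity $\bar C-\xi-\bar C(u\wedge1)=(\bar C-\xi)(1-u)^++\xi(u-1)^+-u\xi$, and take expectations. ∎

The next proposition is the key step.

**Proposition 3.3.** *Let $0\le\eta\le\bar C$ with $\eta\notin\mathcal X$, and put $\rho:=\inf_{\xi\in\mathcal X}E(\eta-\xi)^+$. Then $\rho>0$, and there exist $z>0$ and $H\in\mathcal H$ such that*

$$zH\le1\qquad\text{and}\qquad E[zH\eta]-xz=\rho. \tag{3.5}$$

*Proof.* We have $(\eta-\xi)^+=|\eta-\xi\wedge\eta|\le|\eta-\xi|$, and $\mathcal X$ is solid. So $\rho$ is the distance in $\mathbf L^1(P)$ from $\eta$ to the convex set $\mathcal X\cap\mathbf L^1(P)$. If $\rho$ were zero, then $\eta$ would be an a.s. limit of payoffs $\xi_n\wedge\eta\in\mathcal X$, contradicting Proposition 2.4.

Separate $\mathcal X\cap\mathbf L^1(P)$ from the open ball with center $\eta$ and radius $\rho$. This gives $F\in\mathbf L^\infty(P)$ with $\|F\|_\infty=1$ and

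$$E[F\xi]\le E[F\eta]-\rho\qquad\text{for all }\xi\in\mathcal X\cap\mathbf L^1(P). \tag{3.6}$$

Let $A:=\{F>0,\ C>0\}$ and $G:=F1_A$. Then $0\le G\le1$ and $F\eta\le G\eta$. For any $\xi\in\mathcal X$, apply (3.6) to $(\xi\wedge n)1_A\in\mathcal X$ and let $n\to\infty$. By monotone convergence,

$$E[G\xi]\le E[G\eta]-\rho=:xz\qquad\text{for all }\xi\in\mathcal X.$$

The choice $\xi=0$ gives $E[G\eta]\ge\rho>0$, so $G\ne0$. The choice $\xi=x$ then gives $z\ge E[G]>0$. Hence $H:=G/z$ belongs to $\mathcal H$ and satisfies (3.5). ∎

The theorem of [C00] also says where $\hat B$ comes from, and we need some notation to state this. Pair $\mathbf L^1(P^C)\times\mathbb R$ with $\mathbf L^\infty(P^C)\times\mathbb R$ through $E[\bar CZY]+zy$, and put

$$\tilde U(Z,z):=xz-E[\bar C(Z\wedge1)],\qquad\mathcal G:=\{(zH,z):z\ge0,\ H\in\mathcal H\}.$$

Problem (3.3) is the minimization of $\tilde U$ over $\mathcal G$, which is problem (3.35) of [C00]. Write $\partial\tilde U$ for the subdifferential of $\tilde U$ and $N$ for the normal cone to $\mathcal G$. Only the definitions of these two objects will be used.

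**Theorem 3.4.** *In the market of section 2, let $C\ge0$ be integrable and let $0<x<C(0)\le\infty$.*

(i) *There is a pair $(\hat\pi,\hat\kappa)\in\mathcal A(x)$ that minimizes (1.1) and satisfies $X^{x,\hat\pi,\hat\kappa}(T)\le C$. The dual problem (3.3) has a solution, its value is $V(x)$, and every solution has $\hat z>0$.*

(ii) *Let $(\hat z,\hat H)$ be any solution of (3.3). A pair in $\mathcal A(x)$ with terminal wealth $X(T)\le C$ is optimal if and only if $E[\hat H\bar X(T)]=x$ and*

$$X(T)=C\big(1_{\{\hat z\hat H<1\}}+\hat B\,1_{\{\hat z\hat H=1\}}\big)\quad\text{a.s.} \tag{3.7}$$

*for some random variable $\hat B$ with $0\le\hat B\le1$.*

(iii) *For any such $(\hat z,\hat H)$, the set $\big(-\partial\tilde U(\hat z\hat H,\hat z)\big)\cap N(\hat z\hat H,\hat z)$ consists exactly of the pairs $(X(T)/C,\,-x)$, where $X(T)\le C$ is an optimal terminal wealth. In particular, it is nonempty, and each of its elements $(\hat Y,\hat y)$ gives an optimal terminal wealth (3.7) with $\hat B=\hat Y$.*

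*Proof.* (i) The optimal pair is any pair that attains the payoff $\hat\xi$ of Proposition 3.1. Proposition 3.3 with $\eta=\bar C$ gives $(z,H)$ with $J(z,H)=V(x)>0$. By Lemma 3.2, this solves (3.3). Since $J(0,\cdot)=0$, no solution has $\hat z=0$.

(ii) Take $\xi=\bar X(T)$ and $(z,H)=(\hat z,\hat H)$ in (3.4). The left-hand side is $E[\bar C-\xi]-V(x)$, so $\xi$ is optimal exactly when the three terms on the right vanish. This means that $\xi=\bar C$ on $\{\hat z\hat H<1\}$, that $\xi=0$ on $\{\hat z\hat H>1\}$, and that $E[\hat H\xi]=x$. The first two conditions are (3.7).

(iii) Write $\hat Z:=\hat z\hat H$. By definition, $-(Y,y)\in\partial\tilde U(\hat Z,\hat z)$ means that $(\hat Z,\hat z)$ minimizes

$$E\big[\bar C\,(YZ-Z\wedge1)\big]+(x+y)z\qquad\text{over }\mathbf L^1(P^C)\times\mathbb R.$$

Equivalently, $y=-x$ and, $P^C$-a.s., $\hat Z$ minimizes $u\mapsto Yu-u\wedge1$ over $\mathbb R$. (For necessity, change $\hat Z$ to a rational constant on an arbitrary event.) This function has slope $Y-1$ for $u<1$ and slope $Y$ for $u>1$. The condition on $Y$ is therefore that $CY$ has the form (3.7).

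For such $Y$, the relation $(Y,-x)\in N(\hat Z,\hat z)$ means that $(\hat z,\hat H)$ maximizes $z\,(E[H\bar CY]-x)$ over $z\ge0$ and $H\in\mathcal H$. Since $\hat z>0$, this says that

$$E[\hat H\bar CY]=x\qquad\text{and}\qquad E[H\bar CY]\le x\quad\text{for all }H\in\mathcal H.$$

The inequalities hold if $\bar CY\in\mathcal X$, by the definition of $\mathcal H$. They fail otherwise, by Proposition 3.3 with $\eta=\bar CY$. The claim now follows from (ii). ∎

*Remark* 3.5. If $(z,H)$ solves (3.3), then so does $(z,H\wedge z^{-1})$. This explains why a solution can be found in the unit ball of $\mathbf L^\infty$, with no compactness argument on $\mathcal H$. For the solution built in Proposition 3.3, the event $\{\hat z\hat H>1\}$ is null, and the knock-out takes place inside $\{\hat z\hat H=1\}$. Nothing is lost by this, because parts (ii) and (iii) hold for every dual solution, bounded or not, including the one constructed in [C00].

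*Remark* 3.6. The assumption $C(0)<\infty$ is made in [C00] in order to apply Komlós' theorem, and Example 3.13 there gives a case in which it can be dropped. Theorem 3.4 shows that it can be dropped for every integrable claim.
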